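\documentclass[manuscript,nonacm]{acmart}
\newtheorem{remark}{Remark}
\newcommand{\Hold}{\mathit{Hold}}
\newcommand{\Keep}{\mathit{Keep}}
\newcommand{\view}{\mathit{view}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Why Pick One Ledger? Settling Contracts over Divisible Assets Without Consensus via Prorata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Payments from single-owner accounts do not require consensus. Shared accounts and general smart contracts do, if every transaction must take effect in full or not at all. We show that consensus is unnecessary once assets are divisible and conflicts may be settled pro rata.

We present Prorata, a deterministic, signature-free protocol for $N$ fully asynchronous agents, of which $t<\frac N3$ may be Byzantine. For \emph{every} contract, its irrevocable payments converge to a common average of the contract's payouts on totally ordered ledgers, each of which contains every transaction of every correct agent. The first $e$ blocks involve at most $te+1$ ledgers, and the amount still unpaid for them decays exponentially with the number of rounds. For a single currency made of indivisible coins, no account gets more than its average rounded up, and the total falls short by at most $t$ coins over the entire execution. No deterministic protocol can guarantee $t-1$.

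We also determine which agents can do without consensus. On bounded contracts, Prorata guarantees every quasi-concave utility at least its worst-case value on a ledger. No deterministic, solvent protocol can always give this guarantee to another monotone utility together with the linear ones. Finally, if utilities are quasi-concave, messages are free, and strategies are judged by their worst case, then for $k\le t$ every pure $k$-resilient equilibrium of a bounded game on a trusted ledger remains one on Prorata.
\end{abstract}

\maketitle

\section{Introduction}

Distributed monetary systems can be sorted into three groups by what they do when two transactions compete for the same money.

Systems in the first group put all transactions in one order. They can run any contract, but they must solve consensus, which no deterministic asynchronous protocol can do if even one agent may crash \cite{flp}.

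Systems in the second group rule out competition between correct agents by giving each account a single owner. Reliable broadcast is then enough \cite{guerraoui,collins,auvolat,fastpay}. This excludes a joint account that two owners may overdraw, an offer that may be cancelled while it is being accepted, and a reward for the first agent to report a fault. The restriction has appeared to be inherent, since an account with $k$ owners has consensus number $k$ \cite{guerraoui}.

Systems in the third group are hybrids. They use broadcast when they can and call on consensus when a real conflict arises \cite{demand,crypto,stingray,locks}.

Georghiades, Streit, and Garg \cite{hearsay} asked who needs consensus when the agents are rational. Their Hearsay protocol belongs to the second group, but their point of view suggests a way past its limits. A rational agent cares about the order of transactions only through what it is paid. Suppose that two owners of an account holding $10$ concurrently try to pay all of it to different recipients. A ledger must choose between the outcomes $(10,0)$ and $(0,10)$. The outcome $(7,3)$ also conserves money and leaves neither recipient worse off than a ledger might have. Moreover, agents can move toward it in irrevocable installments without ever making a binary decision.

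We show that this can be done for all contracts, over executions of unbounded length, with a protocol that we call Prorata. It is deterministic, fully asynchronous, and tolerates $t<\frac N3$ Byzantine agents. Our contributions are the following.
\begin{itemize}
\item \emph{A universal construction} (Theorems \ref{thm:fab} and \ref{thm:main}). For any contract over divisible assets, payments converge to an average of its payouts on totally ordered ledgers. Although $e$ successive conflicts can be decided in exponentially many ways, the first $e$ blocks use at most $te+1$ ledgers.
\item \emph{The exact cost of indivisible money} (Theorems \ref{thm:coins} and \ref{thm:lower}). For any contract in one currency, payments can be made in whole coins with a total shortfall of at most $t$ coins, however many transactions and conflicts occur. No deterministic protocol does better, even for one shared account and crash faults.
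\item \emph{The agents who need consensus} (Theorem \ref{thm:convex}). On bounded contracts, the worst-case guarantee of a ledger can be kept without consensus for all quasi-concave utilities. It cannot always be kept for any other monotone utility if it is also kept for the linear ones.
\item \emph{Preservation of equilibria} (Theorem \ref{thm:eq}). For $k\le t$, pure $k$-resilient equilibria of bounded ledger games carry over to Prorata, where coalitions may also deviate from the communication protocol. This assumes quasi-concave utilities, worst-case evaluation of strategies, and free messages.
\end{itemize}
These results are consistent with the known consensus numbers because Prorata meets a different specification: a contested transaction may take effect in part.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:fab} constructs our broadcast primitive, Fractional Atomic Broadcast. Section \ref{sec:prorata} builds Prorata on it, and Section \ref{sec:incentives} studies incentives. Section \ref{sec:future} discusses what remains open. Two longer proofs appear in Appendix \ref{app}.

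\section{Related Work}\label{sec:related}

Guerraoui et al.\ \cite{guerraoui} determined the consensus number of asset transfer, and Alpos et al.\ \cite{alpos} extended the analysis to token contracts. Later systems narrow the cases in which consensus is invoked. Consensus on Demand \cite{demand} invokes it on conflicting transactions, and CryptoConcurrency \cite{crypto} only on attempts to overspend. Stingray \cite{stingray} supports concurrent updates to bounded counters and uses consensus to unlock them under contention. Shangguan \cite{locks} runs one agreement instance for each contended version of a shared balance. All four retain consensus for the worst case. Prorata never invokes it and does not restrict the logic of the contract.

The building blocks of our broadcast primitive are known. We use a round-based graph of reliable broadcasts as in DAG-Rider \cite{dag}, the common core argument of Canetti and Rabin \cite{cr}, and approximate agreement by repeated averaging \cite{dlpsw,aad}. The closest construction is due to Freitas, Kuznetsov, and Tonkikh \cite{freitas}. They combine a common core with approximate agreement to give each proposer a weight in $[0,1]$, and use the weights to generate randomness. Cutting an approximate value at a random threshold is a known route to randomized agreement \cite{fitzi}. Our step is to keep all thresholds, to use the same threshold for every block of a ledger, and to pay the integral.

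Another relaxation of universality runs several state machines and lets some of them stall \cite{bg,gg}; Imbs et al.\ \cite{irs} adapt the underlying simulation to Byzantine faults. Dividing all money among a fixed number of such machines could strand a fixed fraction of it. In the at-most-once problem, $t$ crashes are known to force the loss of $t$ jobs \cite{amo}. Our lower bound is similar in spirit, although a coin, unlike a job, need not be handled by one particular agent.

On the side of incentives, we take $k$-resilience from Abraham et al.\ \cite{adgh06} and the worst-case treatment of Byzantine behavior from the BAR model \cite{bar}, on which Hearsay also draws. Resilience to coalitions is listed as future work in \cite{hearsay}. Abraham et al.\ \cite{adgh19} implement mediators in asynchronous networks, using randomization and Byzantine agreement. Our equilibrium result concerns one mediator, a public ledger, and uses neither. Unlike Hearsay, we do not model the cost of sending messages.

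\section{Model}\label{sec:model}

Agents $p_1,\dots,p_N$ communicate over reliable, authenticated channels. Messages may be reordered and delayed for any finite time. Up to $t<\frac N3$ agents are \emph{Byzantine} and have unbounded computational power. The others are \emph{correct}; we let them deviate in Section \ref{sec:incentives}. Protocols use no randomness, clocks, or cryptography.

All broadcasts use Bracha's reliable broadcast \cite{bracha}, with one instance for each sender and label. In each instance, a correct agent delivers at most one value, and if one correct agent delivers a value then all of them eventually do. If the sender is correct, the correct agents deliver exactly what it broadcasts.

A \emph{transaction} has an author, a sequence number, and a body. An agent \emph{submits} it by broadcasting it under its sequence number. A \emph{block} is a finite set of transactions, and a \emph{ledger} is a finite or infinite sequence of disjoint blocks. An infinite ledger is \emph{admissible} for an execution if its transactions by correct authors are exactly those they submit, and it has at most one transaction for each author and sequence number.

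There are $m$ accounts, each holding one asset for one owner. For a vector $y\ge0$, write $|y|$ for the sum of its coordinates. Inequalities and ceilings of vectors are taken coordinatewise.

\begin{definition}[Contract]
A \emph{contract} is a map $F$ from finite ledgers to $\mathbb R_{\ge0}^m$ that is zero on the empty ledger and does not decrease when a block is appended. On an infinite ledger, $F$ is the limit over its prefixes.
\end{definition}

Here $F_a(L)$ is the total that has been paid to account $a$ after $L$ is executed. Every deterministic state machine that makes irrevocable payments defines a contract, once an order within blocks is fixed. In particular, a whole platform of interacting smart contracts is one contract in this sense.

\section{Fractional Atomic Broadcast}\label{sec:fab}

Fractional Atomic Broadcast (FAB) maintains a continuum of ledgers. Let $W=(\frac14,\frac34)$, with the uniform probability measure $\mu$, and call its points \emph{worlds}. A correct agent $p_i$ holds a finite ledger $L^i(u)$ for every world $u$, stored as a step function of $u$. The protocol runs in rounds. In every execution there are infinite ledgers $L(u)$, whose prefixes of $e$ blocks we denote by $L_e(u)$, with the following properties.

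\medskip
\noindent\textbf{Validity.} Every $L(u)$ is admissible.

\noindent\textbf{Agreement.} For correct $p_i$, the ledger $L^i(u)$ only grows and is always a prefix of $L(u)$. For all but countably many $u$ it grows without bound. The agent reaches every round, and once it has reached round $7e+3+\ell$ with $\ell\ge2$,
\[
\mu\{u: L^i(u)\text{ has fewer than $e$ blocks}\}\le 5t\,2^{-\ell}.
\]

\noindent\textbf{Integrity.} Every transaction in $L^i(u)$ has already been delivered by $p_i$.

\noindent\textbf{Sparsity.} $W$ can be partitioned into at most $te+1$ intervals on each of which $L_e(u)$ is constant.
\medskip

Thus the adversary may stall a world of its choice, but it cannot stall a set of worlds of positive measure.

\subsection{FAB Protocol Description}

Apart from transactions, agents broadcast only \emph{vertices}. A \emph{slot} is a pair consisting of an agent and a round $r\ge1$, and each slot has its own broadcast instance. We identify a vertex with its slot. A vertex lists a finite set of transactions. If $r>1$, it also names at least $N-t$ slots of round $r-1$ as its \emph{parents}. Each agent follows three rules.
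\begin{enumerate}
\item At the start, broadcast a vertex of round $1$ with an empty list.
\item \emph{Accept} a delivered, well-formed vertex once its parents are accepted and the transactions it lists are delivered.
\item After broadcasting a vertex of round $r$ and accepting $N-t$ vertices of round $r$, broadcast a vertex of round $r+1$. Its parents are the accepted vertices of round $r$, and it lists all transactions delivered so far.
\end{enumerate}
An agent has \emph{reached} a round when it has accepted a vertex of that round. The rest of the protocol is local computation.

Let $z$ be a slot of round $r$, and let $v$ be a vertex of round $r+3+\ell$, where $\ell\ge0$. We call $\ell$ the \emph{age} of $v$ over round $r$. If $\ell=0$, the \emph{weight} $w(z,v)$ is $1$ when $z$ is an ancestor of $v$ and $0$ otherwise. If $\ell>0$, then
\[
w(z,v)=\tfrac12\Big(\min_{v'}w(z,v')+\max_{v'}w(z,v')\Big),
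\]
where $v'$ ranges over the parents of $v$. Weights are computed from the graph and are never sent, so a Byzantine agent cannot misreport them.

We will see that the weights of $z$ converge to a limit $x(z)$, which is positive only if $z$ holds a vertex. Put
\[
S_r(u)=\{z\text{ of round }r: x(z)>u\}.
\]
Block $e$ of $L(u)$ consists of the transactions that are listed by a vertex of $S_{7e}(u)$ and appear in no earlier block of $L(u)$. The spacing of seven rounds leaves time to react to a block before the next one is formed, which we use in Section \ref{sec:incentives}.

\begin{definition}[Resolution]
A vertex $v$ of age $\ell\ge2$ over round $r$ \emph{resolves} $r$ in world $u$ if $|w(z,v)-u|>2^{-\ell}$ for all $N$ slots $z$ of round $r$.
\end{definition}

Let $e\ge0$ be largest such that $v$ resolves rounds $7,14,\dots,7e$ in $u$. Define $L^v(u)$ as the ledger of $e$ blocks formed as above, with $w(z,v)$ in place of $x(z)$. Agent $p_i$ takes $L^i(u)$ to be the longest $L^v(u)$ over its accepted vertices.

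\subsection{FAB Correctness}

Fix an execution. Let $G_r$ be the set of vertices of round $r$ that some correct agent accepts. From now on, all vertices belong to these sets. The first lemma is standard \cite{cr,dag}.

\begin{lemma}\label{lem:graph}
Every correct agent eventually accepts every vertex of $G_r$, with the same contents, and $N-t\le|G_r|\le N$. Any two vertices of $G_{r+1}$ share a parent. There is a \emph{core} $C_r\subseteq G_r$ of at least $N-t$ vertices that are ancestors of every vertex of round $r+3$ or later.
\end{lemma}
\begin{proof}
By reliable broadcast and induction on $r$, a vertex accepted by one correct agent is accepted by all, and every correct agent broadcasts a vertex of round $r$ that all accept. Each slot holds at most one vertex. Two sets of $N-t$ slots of one round intersect because $N>2t$.

Each vertex of $G_{r+2}$ omits at most $t$ slots of round $r+1$ from its parents. There are at most $Nt$ omissions in all, so some slot $z$ is omitted by at most $t$ vertices. A vertex of $G_{r+3}$ has more than $t$ parents, so one of them has $z$ as a parent. Take $C_r$ to be the parents of $z$.
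\end{proof}

\begin{lemma}\label{lem:weights}
For every slot $z$ of round $r$ there is $x(z)\in[0,1]$ such that the following hold for every $v$ of age $\ell\ge0$ over $r$.
\begin{enumerate}
\item[(a)] $|w(z,v)-x(z)|\le2^{-\ell}$.
\item[(b)] If $v$ is a parent of $v'$, then $|w(z,v')-w(z,v)|\le2^{-\ell-1}$.
\item[(c)] If $w(z,v)>0$, then $z$ is an ancestor of $v$. If $z\in C_r$, then $w(z,v)=x(z)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_\ell=[\alpha,\beta]$ be the smallest interval containing the weights of $z$ at all vertices of age $\ell$. Clearly $I_{\ell+1}\subseteq I_\ell$. Two vertices of age $\ell+1$ share a parent, say of weight $c$. Both of their weights lie in $[\frac{\alpha+c}2,\frac{c+\beta}2]$, so they differ by at most $\frac{\beta-\alpha}2$. Hence $I_\ell$ has length at most $2^{-\ell}$. Let $x(z)$ be the common point of these intervals. This gives (a). For (b), $w(z,v')$ is the midpoint of a subinterval of $I_\ell$ that contains $w(z,v)$. Part (c) holds at age $0$ and follows for larger ages by induction.
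\end{proof}

\begin{lemma}\label{lem:resolve}
Let $v$ have age $\ell\ge2$ over round $r$.
\begin{enumerate}
\item[(a)] If $v$ resolves $r$ in $u$, then $S_r(u)=\{z:w(z,v)>u\}$, and every descendant of $v$ resolves $r$ in $u$.
\item[(b)] The worlds in which $v$ does not resolve $r$ are covered by $t$ closed intervals of length $2^{1-\ell}$.
\item[(c)] If $|x(z)-u|>2^{1-\ell}$ for all slots $z$ of round $r$, then $v$ resolves $r$ in $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (c) follow from Lemma \ref{lem:weights}(a,b) and the triangle inequality. For (b), a slot in the core has $w(z,v)-u>\frac14\ge2^{-\ell}$ for all $u\in W$. Each of the at most $t$ other slots excludes only the worlds within $2^{-\ell}$ of its weight.
\end{proof}

\begin{theorem}\label{thm:fab}
If $t<\frac N3$, then FAB satisfies Validity, Agreement, Integrity, and Sparsity.
\end{theorem}
\begin{proof}
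A transaction submitted by a correct agent is eventually delivered by all correct agents. For large $e$, it is therefore listed by every vertex of round $7e$ with a correct author. The core $C_{7e}$ contains such a vertex and lies in every $S_{7e}(u)$, so the transaction appears in every $L(u)$. Conversely, every transaction in $L(u)$ is delivered by the correct agents. Validity now follows from reliable broadcast.

By Lemma \ref{lem:resolve}(a), $L^v(u)$ is a prefix of $L(u)$. Its transactions are listed by ancestors of $v$, by Lemma \ref{lem:weights}(c), which gives Integrity. If $u$ is none of the countably many numbers $x(z)$, then $L^i(u)$ grows without bound by Lemma \ref{lem:resolve}(c). For $v$ of round $7e+3+\ell$, apply Lemma \ref{lem:resolve}(b) to rounds $7e,7(e-1),\dots,7$. Since $\mu$ has density $2$,
\begin{equation}\label{eq:measure}
\mu\{u:L^v(u)\text{ has fewer than $e$ blocks}\}\le\sum_{j\ge0}4t\,2^{-\ell-7j}\le5t\,2^{-\ell}.
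\end{equation}
This proves Agreement.

Finally, $S_r(u)$ changes only when $u$ passes the limit weight of a slot outside $C_r$. Rounds $7,\dots,7e$ have at most $te$ such slots, which gives Sparsity.
\end{proof}

\section{The Prorata Protocol}\label{sec:prorata}

\subsection{Protocol Description}

To run a contract $F$, the agents run FAB and pay for each world as they learn about it. The \emph{credit} recorded by $p_i$, and the credit certified by a vertex $v$, are
\[
P^i=\int_W F(L^i(u))\,d\mu(u),\qquad P(v)=\int_W F(L^v(u))\,d\mu(u).
\]
Both integrals are finite sums. The weights at a vertex of round $r$ are dyadic rationals of $O(r)$ bits, and $L^v$ has $O(Nr)$ pieces. Hence, if $F$ takes rational values and is computable in polynomial time, $P^i$ is computable in time polynomial in $N$ and the size of the local graph. The messages of FAB do not depend on $F$.

The vector $P(v)$ is the same for all correct agents, and $P(v)\le P^i$ once $p_i$ has accepted $v$. By Lemma \ref{lem:resolve}(a),
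\begin{equation}\label{eq:mono}
P(z)\le P(v)\quad\text{whenever $z$ is an ancestor of $v$.}
\end{equation}

\subsection{Deposits and Balance Updates}\label{sec:deposits}

A contract may hold all of its money from the start. It may also take deposits, and credit can be deposited again as soon as it is recorded. For this we use explicit dependencies, as Hearsay does.

Each agent $p_j$ has one account for each asset and an initial bundle $b_j$. Write $P_{[j]}$ for the part of a credit vector that belongs to $p_j$. A transaction of $p_j$ states a nonnegative deposit and may cite a vertex $v$. Correct agents cite only vertices they have accepted, and number their transactions consecutively. An agent postpones delivery of the transaction until it has accepted $v$ and delivered all earlier transactions of $p_j$. It then marks the transaction \emph{funded} if its deposit, plus the deposits of the earlier funded transactions of $p_j$, is at most $b_j+P_{[j]}(v)$. If no vertex is cited, the last term is zero.

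The contract may read these marks. Consider the order in which one correct agent accepts vertices and delivers transactions. Each item, and its mark, depends only on earlier items. By induction on this order, every correct agent obtains the same items with the same marks. So Lemma \ref{lem:graph}, and with it Theorem \ref{thm:fab}, still holds.

In the view of $p_i$, the \emph{balance} of $p_j$ is $b_j+P^i_{[j]}$ minus the funded deposits of $p_j$ that $p_i$ has delivered. A contract is \emph{solvent} if, on every ledger and in every asset, it pays no more than the funded deposits in that ledger.

\subsection{Protocol Properties}

Define the \emph{outcome} $X\in[0,\infty]^m$ of an execution, and the outcome of its first $e$ blocks, by
\[
X=\int_W F(L(u))\,d\mu(u),\qquad X^{(e)}=\int_W F(L_e(u))\,d\mu(u).
\]

\begin{theorem}\label{thm:main}
Let $t<\frac N3$. For every contract $F$, every execution of Prorata has the following properties.

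\noindent\textbf{Validity.} $X$ is an average of the payouts of $F$ on admissible ledgers. It is the increasing limit of the vectors $X^{(e)}$, and $X^{(e)}$ is a convex combination of the payouts on at most $te+1$ ledgers.

\noindent\textbf{Agreement.} The credit $P^i$ of every correct agent never decreases and converges to $X$. If $F_a(L_e(u))\le V$ for all $u$, then once $p_i$ has reached round $7e+3+\ell$ with $\ell\ge2$,
\[
P^i_a\ge X^{(e)}_a-5tV2^{-\ell}.
\]

\noindent\textbf{Integrity.} If $F$ is solvent, then in the view of every correct agent and at all times, no balance is negative and the balances sum to at most $\sum_j b_j$.
\end{theorem}
\begin{proof}
Validity follows from the Validity and Sparsity of FAB and from monotone convergence.

Since $L^i(u)$ is a growing prefix of $L(u)$ and $F$ is monotone, $P^i$ never decreases and $P^i\le X$. In a world where $L^i(u)$ has at least $e$ blocks, $F_a(L^i(u))\ge F_a(L_e(u))$. The other worlds have measure at most $5t2^{-\ell}$, and in each of them the deficit is at most $V$. This gives the displayed bound. By Sparsity, a finite $V$ exists for every $e$. Letting $\ell$ and then $e$ tend to infinity shows that $P^i\to X$.

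For Integrity, take the last funded transaction of $p_j$ that $p_i$ has delivered, if there is one. Its deposit and all earlier funded deposits are covered by $b_j+P_{[j]}(v)\le b_j+P^i_{[j]}$, so the balance is nonnegative. Every $L^i(u)$ consists of transactions that $p_i$ has delivered. By solvency, the total of $F(L^i(u))$ in each asset is at most the funded deposits delivered by $p_i$. The same is true of the average $P^i$, which bounds the sum of the balances.
\end{proof}

Thus a block is settled to within $\varepsilon$ in $O(\log(2+tV/\varepsilon))$ rounds after it is proposed. Using \eqref{eq:measure}, the same argument applies to single vertices:
\begin{equation}\label{eq:uniform}
P(v)\le X\ \text{ for all }v,\qquad \min_{v\in G_r}P_a(v)\to X_a\ \text{ as }r\to\infty.
\end{equation}

\subsection{Implications of Theorem \ref{thm:main}}

\begin{corollary}\label{cor:convex}
Let $F$ be bounded. If a convex set $C$ contains $F(L(u))$ for almost every $u$, then $X\in C$. In particular, this holds if $C$ contains the payout of every admissible ledger.
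\end{corollary}
\begin{proof}
Replace $C$ by a convex subset of least dimension that contains $F(L(u))$ almost everywhere. The mean $X$ lies in its affine hull. If $X\notin C$, there is a linear function $\varphi$, not constant on that hull, with $\varphi\ge\varphi(X)$ on $C$. Then $\varphi(F(L(u)))=\varphi(X)$ almost everywhere. So $C\cap\{\varphi=\varphi(X)\}$ is a suitable set of smaller dimension, a contradiction.
\end{proof}

Every convex guarantee proved for a bounded contract on an ordinary ledger therefore holds for its outcome in Prorata. A shared account is not overdrawn. An offer that races with its cancellation may be filled in part, but both sides of the trade are filled to the same fraction, so the price is exact. A reward for the first report of a fault is paid in full and goes only to agents who reported. If all admissible ledgers give the same payout, that payout is the outcome.

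\subsection{Indivisible Coins}\label{sec:coins}

Now suppose that there is one asset and that it can be paid only in whole coins. Paying $\lfloor P^i_a\rfloor$ could withhold a coin from each of the $m$ accounts. We reduce the total to $t$.

A \emph{claim} is a pair $(a,c)$ with $c\ge1$, standing for the $c$th coin of account $a$. We identify it with the number $q=(c-1)m+a$. It is \emph{due} at $v$ if $P_a(v)>c-1$. Claim $q$ is judged in its own world
\[
u_q=\frac14+\frac1{4q}.
\]
Because these worlds are distinct, the adversary can keep only $t$ claims in doubt at once.

Divide the rounds into waves that start at $r_1=1$ and $r_{j+1}=r_j+3+\ell_j$, where $\ell_j=2j+3$. Every vertex $v$ of round $r_j$ \emph{holds} a set of claims $\Hold(v)\subseteq\{1,\dots,2^j\}$, which is empty for $j=1$. For $v$ of round $r_{j+1}$, agents compute the following.
\begin{enumerate}
\item Let $S(v,q)$ be the set of slots $z$ of round $r_j$ with $w(z,v)>u_q+2^{-\ell_j}$. Let $\Keep(v)$ be the set of claims $q$ held by every vertex in $S(v,q)$.
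\item To form $\Hold(v)$, start from $\Keep(v)$. Add the other claims $q\le2^{j+1}$ that are due at $v$, in increasing order, until the set has $\lceil|P(v)|\rceil$ elements or none is left.
\item The vertex $v$ \emph{pays} the claims that are held by all of its ancestors in round $r_j$.
\end{enumerate}
An agent pays one coin for a claim when it first accepts a vertex that pays it. No further messages are sent.

\begin{theorem}\label{thm:coins}
Let $t<\frac N3$ and let $F$ be a contract in one asset. In every execution, all correct agents eventually pay the same claims. The numbers $y_a$ of coins paid to the accounts satisfy the following.
\begin{enumerate}
\item[(a)] $y\le\lceil X\rceil$ and $|y|\le\lceil|X|\rceil$. At any time, a correct $p_i$ has paid at most $\lceil|P^i|\rceil$ coins.
\item[(b)] If $|X|<\infty$, payment ends in finite time and $|y|\ge|X|-t$.
\item[(c)] If $X$ is an integer vector, or if $|X|=\infty$, then $y=\lceil X\rceil$.
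\end{enumerate}
\end{theorem}

Part (b) bounds the total. Together with (a), it implies that any one account is short by less than $m+t$. By (c), nothing is lost when all admissible ledgers give the same integer payout.

We prove the theorem with two lemmas. Let $Y_j$ be the set of claims $q$ held by every vertex in $S_{r_j}(u_q)$, and let $Y=\bigcup_jY_j$.

\begin{lemma}\label{lem:safe}
For all $v\in G_{r_{j+1}}$ and $z\in C_{r_j}$,
\[
Y_j\subseteq\Keep(v)\subseteq\Hold(z)\qquad\text{and}\qquad|\Keep(v)\setminus Y_j|\le t.
\]
The sets $Y_j$ increase, every correct agent eventually pays exactly the claims in $Y$, and Theorem \ref{thm:coins}(a) holds.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:weights}, $C_{r_j}\subseteq S(v,q)\subseteq S_{r_j}(u_q)$, which gives both inclusions. If $v$ resolves $r_j$ in $u_q$, then $S(v,q)=S_{r_j}(u_q)$. So a claim in $\Keep(v)\setminus Y_j$ is at most $2^j$ and has an unresolved world. For $q<q'\le2^j$,
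\[
u_q-u_{q'}\ge\frac1{4q(q+1)}>2^{-2j-2}=2^{1-\ell_j}.
\]
Each of the $t$ intervals in Lemma \ref{lem:resolve}(b) therefore contains at most one such world.

Every vertex of round $r_{j+1}$ holds all of $Y_j$. Hence $Y_j\subseteq Y_{j+1}$, and every vertex of round $r_{j+2}$ pays all of $Y_j$. Conversely, each member of $S_{r_j}(u_q)$ has weight greater than $\frac14-2^{-\ell_j}>0$ at $v$, so it is an ancestor of $v$. Thus $v$ pays only claims in $Y_j$.

By induction on waves, $\Hold(v)$ consists of at most $\lceil|P(v)|\rceil$ claims, all due at $v$. Indeed, $\Keep(v)\subseteq\Hold(z)$ has this property by \eqref{eq:mono}, and step (2) preserves it. Since $Y_j\subseteq\Hold(z)$, the set $Y_j$ has at most $\lceil P_a(z)\rceil$ claims of account $a$ and at most $\lceil|P(z)|\rceil$ claims in all. Part (a) follows because $P(z)\le P^i\le X$ once $p_i$ has accepted $v$.
\end{proof}

\begin{lemma}\label{lem:live}
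Parts (b) and (c) of Theorem \ref{thm:coins} hold.
\end{lemma}
\begin{proof}[Proof Sketch]
Consider the least claim that becomes due and is never paid. Smaller claims are added first and face an easier test, so only finitely many claims overtake it, and $Y$ is finite. A vertex keeps at most $|Y|+t$ claims. If the budget exceeded this number, every late vertex would have room for the unpaid claim, and it would be paid. The full proof is in Appendix \ref{app:live}.
\end{proof}

The number $t$ is optimal. Consider a shared account holding $M$ coins. Every agent has an input in $\{0,\dots,t\}$ and submits a transaction asking that all $M$ coins be paid to the account with that number. The first such transaction on the ledger succeeds. Here $|X|=M$, so Prorata pays at least $M-t$ coins.

\begin{theorem}\label{thm:lower}
Let $1\le t<\frac N3$ and $M\ge t$. For this contract, no deterministic protocol in which the agents record nondecreasing vectors $y^i$ of nonnegative integers has both of the following properties.
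\begin{enumerate}
\item[(i)] In executions without faults, the $y^i$ converge to a common $y$ with $|y|\le M$, and $y_a>0$ only if $a$ is some agent's input.
\item[(ii)] In executions with at most $t$ crashes, every correct agent eventually has $|y^i|\ge M-t+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In $t$-set agreement, every correct agent must decide some agent's input, and at most $t$ distinct values may be decided. With $t+1$ possible inputs and $t$ crashes, it has no deterministic asynchronous solution \cite{bg,hs,sz}. We derive one. We use an atomic snapshot object, which can be implemented with messages when fewer than half of the agents crash \cite{abd,snap}.

Each agent runs the supposed protocol, and keeps running it after it decides. When $|y^i|\ge M-t+1$, it writes $y^i$ once, takes a snapshot, and forms the coordinatewise maximum $\bar y^i$ of the vectors it sees. It decides the least $a$ with $\bar y^i_a>0$.

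A finite execution with crashes extends to an execution without faults, in which the crashed agents were merely slow. So (i) implies that $|\bar y^i|\le M$ and that every decision is an input. Snapshots are ordered by inclusion, so the $\bar y^i$ form a chain of integer vectors with totals in $\{M-t+1,\dots,M\}$. Such a chain has at most $t$ distinct members, and hence there are at most $t$ decisions.
\end{proof}

\section{Incentive Analysis}\label{sec:incentives}

In this section assets are divisible and contracts are bounded and hold their money from the start, so the rules of Section \ref{sec:deposits} are not used. Utility depends only on the outcome. A utility $U$ is \emph{quasi-concave} if every set $\{y:U(y)\ge c\}$ is convex. This is the usual economic assumption of convex preferences. It covers all concave utilities, and all nondecreasing functions of an agent's holdings in a single currency.

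\subsection{Who Needs Consensus}

Consider any protocol for $F$ in which the credits of correct agents never decrease and converge to a common outcome. It \emph{protects} $U$ if, in every execution,
\[
U(\text{outcome})\ge\inf\{U(F(L)):L\text{ is admissible}\}.
\]
That is, it offers at least what a ledger with an adversarial order would guarantee.

\begin{theorem}\label{thm:convex}
Let $1\le t<\frac N3$.
\begin{enumerate}
\item[(a)] On every bounded contract, Prorata protects every quasi-concave utility.
\item[(b)] Let $U$ be a nondecreasing function of a bundle of assets that is not quasi-concave. There is a contract that divides a fixed stock between two parties for which the following holds. No deterministic protocol that stays within the stock protects both $U$ of the first party's bundle and every nonnegative linear valuation of either party's bundle.
\end{enumerate}
\end{theorem}
\begin{proof}
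For (a), apply Corollary \ref{cor:convex} to the set on which $U$ is at least the infimum.

For (b), choose bundles $g,h$ and $o=\lambda_0g+(1-\lambda_0)h$, with $0<\lambda_0<1$, such that $U(o)<\min\{U(g),U(h)\}$. Since $U$ is nondecreasing, $g$ and $h$ are incomparable. So $g_a>h_a$ and $g_b<h_b$ for some assets $a$ and $b$. The stock is $g+h$. The first transaction whose body is a bit decides the payout, which is $(g,h)$ for $0$ and $(h,g)$ for $1$.

Suppose that such a protocol exists. Let each agent submit its input bit, and let $(y_1,y_2)$ be the outcome. For every price vector $\pi\ge0$ we have $\pi\cdot y_1\ge\min\{\pi\cdot g,\pi\cdot h\}$. By the separating hyperplane theorem, $y_1\ge\lambda g+(1-\lambda)h$ for some $\lambda\in[0,1]$. Likewise $y_2\ge\lambda'h+(1-\lambda')g$ for some $\lambda'\in[0,1]$. Therefore
\[
g+h+(\lambda-\lambda')(g-h)\le y_1+y_2\le g+h.
\]
As $g-h$ has coordinates of both signs, $\lambda=\lambda'$ and $y_1=\lambda g+(1-\lambda)h$. Since $U$ is protected, $\lambda\ne\lambda_0$.

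Let an agent decide $0$ when the first party's credit in asset $a$ exceeds $o_a$, and $1$ when its credit in asset $b$ exceeds $o_b$. The first event occurs exactly when $\lambda>\lambda_0$ and the second exactly when $\lambda<\lambda_0$. Thus all correct agents decide, and they agree. Without faults, unanimous input $0$ makes $(g,h)$ the only admissible payout, which forces $y_1\ge g$ and $\lambda=1$. Unanimous input $1$ similarly forces $\lambda=0$. We have a deterministic asynchronous consensus protocol that tolerates a crash and can reach both decisions, contradicting \cite{flp}.
\end{proof}

For example, an agent who can use either of two goods whole, but has no use for half of each, does need consensus.

\subsection{Equilibria}

Agents may also react to what they see, and coalitions may attack the protocol itself. We compare Prorata with the following game on a trusted ledger.

A \emph{move} is a pair $(i,s)$ of an agent and a string. A \emph{history} is a finite sequence of finite multisets of moves. A strategy $\sigma_i$ maps each history to a finite multiset of strings. In step $e$, with history $h$ so far, every non-Byzantine $p_i$ adds the moves $(i,s)$, for $s\in\sigma_i(h)$, to a pool. The adversary forms the next entry of the history from any moves it takes out of the pool and any finitely many moves of Byzantine agents. A play is \emph{fair} if each move of a non-Byzantine agent is taken as many times as it is added. Payouts are given by a bounded function $\Phi$ of the history that starts at zero and never decreases. The outcome is its limit.

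To play this game on Prorata, give each transaction a body $(\Lambda,s)$, where $\Lambda$ is a finite ledger. The transaction means: play $s$ in the worlds whose ledger extends $\Lambda$. For a ledger $L$, entry $e$ of the history $\view(L)$ has one move $(i,s)$ for each transaction of $p_i$ in block $e$ whose body $(\Lambda,s)$ has $\Lambda$ a prefix of the first $e-1$ blocks of $L$. The contract is $F=\Phi\circ\view$.

The strategy $\hat\sigma_i$ runs Prorata. Whenever a ledger $\Lambda$ first becomes a prefix of some $L^i(u)$, starting with the empty ledger, it submits $(\Lambda,s)$ for each $s\in\sigma_i(\view(\Lambda))$.

In both games, a coalition $K$ judges a profile by its worst case \cite{bar}. The \emph{value} of a utility is its infimum over all Byzantine sets $T$ disjoint from $K$ with $|T|\le t$, all behaviors of $T$, and all fair plays or schedules. A profile is \emph{$k$-resilient} if no coalition of at most $k$ agents has a deviation that raises the value of any member's utility. Strategies are deterministic and the profile is common knowledge.

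In Prorata, a deviation is one machine that controls all of $K$ and sends arbitrary messages, finitely many per step. If $K$ and $T$ both misbehave, more than $t$ agents may be faulty and the outcome may be undefined. Our result holds whatever utilities are assigned to such executions.

\begin{theorem}\label{thm:eq}
Let $k\le t<\frac N3$ and let all utilities be quasi-concave. If $\sigma$ is $k$-resilient in the ledger game, then $\hat\sigma$ is $k$-resilient in Prorata.
\end{theorem}

We need two lemmas. The first bounds the value of following the protocol from below, and the second bounds the value of deviating from above.

\begin{lemma}\label{lem:follow}
Suppose that all agents outside $T$ follow $\hat\sigma$, where $|T|\le t$. For all but countably many $u$, $\view(L(u))$ is a fair play of $\sigma$ with Byzantine set $T$.
\end{lemma}
\begin{proof}
Take a world $u$ in which the ledgers of all correct agents grow without bound. For each $e\ge0$, a correct $p_i$ reacts to $L_e(u)$ exactly once, by submitting $(L_e(u),s)$ for $s\in\sigma_i(\view(L_e(u)))$. None of its other transactions counts in $\view(L(u))$. By Validity, each of these transactions appears in $L(u)$. By Integrity, $p_i$ had delivered everything in $L_e(u)$ before submitting it, so it appears after block $e$ and does count. Hence every move that $p_i$ adds to the pool in step $e+1$ is taken once, in that step or later, and $p_i$ makes no other moves.
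\end{proof}

\begin{lemma}\label{lem:deviate}
Let $|K|\le t$. For every deviation $\delta$ of $K$ in Prorata there is a deviation $\delta'$ of $K$ in the ledger game with the following property. The outcome of every fair play of $(\delta',\sigma_{-K})$ is the outcome of an execution of $(\delta,\hat\sigma_{-K})$ with the same Byzantine set.
\end{lemma}
\begin{proof}[Proof Sketch]
The scheduler runs $N-t$ agents outside $K$ in lockstep, so that all worlds have the same ledger. It suspends each broadcast of a transaction by $K$ just before its first delivery outside $K$, and $\delta'$ then adds the corresponding move to the pool. A transaction is released when the ledger adversary takes its move. The full proof is in Appendix \ref{app:deviate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Fix a coalition $K$ of at most $k$ agents, the utility $U$ of one member, and a deviation $\delta$. Write $\val$ and $\widehat\val$ for values in the ledger game and in Prorata. By Lemma \ref{lem:follow} and Corollary \ref{cor:convex}, every outcome of $\hat\sigma$ lies in the convex set $\{U\ge\val(\sigma)\}$. With Lemma \ref{lem:deviate} and the resilience of $\sigma$, this gives
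\[
\widehat\val(\delta,\hat\sigma_{-K})\le\val(\delta',\sigma_{-K})\le\val(\sigma)\le\widehat\val(\hat\sigma).\qedhere
\]
\end{proof}

\section{Discussion and Future Work}\label{sec:future}

When conflicts may be settled pro rata, the need for consensus depends on the preferences of the agents and not on the logic of the contract. Convex preferences can be served by reliable broadcast alone, and paying one currency in whole coins costs $t$ coins in the worst case. Three limitations suggest further work.

\paragraph{Costs and Beliefs}
Theorem \ref{thm:eq} treats messages as free, so it does not address the free riding that motivates Hearsay. It also relies on worst-case evaluation. An agent with a probabilistic model of the network may profit from influencing the weights, just as it may profit from influencing the order of an ordinary ledger.

\paragraph{Optimizations of the Prorata Protocol}
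The graph grows even when no transactions are pending, and after $e$ blocks an agent may track $te+1$ copies of the contract. We have not proved that this many are necessary. Our guarantee for whole coins is eventual, with no bound on the number of rounds. Our results concern what deterministic protocols can achieve, and we do not claim that Prorata is faster than randomized consensus.

\paragraph{Mixed Economies}
A contract may involve both money and goods that cannot be split. Theorem \ref{thm:convex} shows that such goods can require consensus. It would be useful to know how few consensus instances suffice when everything divisible is settled pro rata.

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:live}}\label{app:live}

Let $Q=\{(a,c):c-1<X_a\}$. Every claim that is due or held anywhere lies in $Q$, so $Y\subseteq Q$. By \eqref{eq:uniform}, each claim in $Q$ is due at all vertices of sufficiently late rounds. Likewise, for every integer $n<|X|$, all sufficiently late vertices have $\lceil|P(v)|\rceil>n$.

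If $|X|<\infty$, then $Q$ is finite, so payment ends in finite time. If $X$ is an integer vector, then $Q$ has exactly $|X|$ claims. Every vertex that starts a sufficiently late wave then holds all of $Q$, and $Y=Q$. Whenever $Y=Q$ we have $y=\lceil X\rceil$, and (b) and (c) hold.

It remains to assume $Y\ne Q$ and to show that $Y$ is finite and $|X|\le|Y|+t$. This gives (b), and it shows that $Y\ne Q$ is impossible when $|X|=\infty$.

Let $q^*=\min(Q\setminus Y)$. By Lemma \ref{lem:safe}, we can choose $J\ge2$ with $q^*\le2^J$ such that, for all $j\ge J$ and $v\in G_{r_j}$, the claim $q^*$ is due at $v$ and every smaller claim of $Q$ lies in $\Keep(v)$. Call a claim of $Q$ \emph{old} if some vertex of round $r_J$ holds it, and \emph{new} otherwise. There are finitely many old claims. Every new claim $q$ has $q\ge q^*$, and so $u_q\le u_{q^*}$.

We show by induction on $j\ge J$ that a vertex of round $r_j$ that holds a new claim also holds $q^*$. For $j=J$ there is nothing to prove. Let $v\in G_{r_{j+1}}$ hold a new claim $q$. There are two cases.
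\begin{itemize}
\item If $q\notin\Keep(v)$, then $q$ was added in step (2). Due claims are added in increasing order, so $v$ holds $q^*$.
\item If $q\in\Keep(v)$, then every vertex of $S(v,q)$ holds $q$, and by induction it holds $q^*$. Since $S(v,q^*)\subseteq S(v,q)$, we get $q^*\in\Keep(v)$.
\end{itemize}

Suppose that a new claim $q$ lies in $Y_j$ for some $j\ge J$. Then every vertex of $S_{r_j}(u_q)$ holds $q^*$. This set contains $S_{r_j}(u_{q^*})$, so $q^*\in Y_j$, a contradiction. As the sets $Y_j$ increase, $Y$ consists of old claims and is finite.

Finally, suppose that $|Y|+t<|X|$. For large $j$, every $v\in G_{r_j}$ satisfies
\[
|\Keep(v)|\le|Y|+t<\lceil|P(v)|\rceil,
\]
by Lemma \ref{lem:safe}. Either $q^*\in\Keep(v)$, or $q^*$ is the first claim added in step (2). So every vertex of round $r_j$ holds $q^*$, and $q^*\in Y_j$. This contradiction completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:deviate}}\label{app:deviate}

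Let $H$ be the set of agents outside $K$, and fix $H_0\subseteq H$ of size $N-t$. We use the following facts about an instance of Bracha's protocol that all of $H$ runs correctly.
\begin{itemize}
\item A sender starts only by sending \emph{initial} messages to all agents, itself included. If the sender is in $H$, no agent of $H$ delivers until one of these is received.
\item The agents of $H$ send finitely many messages.
\item Suppose that a sender in $H$ has started, or that some agent of $H$ has delivered. Then passing on all messages within $H$ makes all of $H$ deliver the same value. This is the guarantee of reliable broadcast when $K$ is faulty and falls silent.
\end{itemize}

We construct $\delta'$ together with an execution that follows a given play, whose Byzantine set is $T\subseteq H$. All agents of $H$, including those in $T$, run $\hat\sigma$. Agents in $T$ differ in only two ways: they may submit the extra transactions described below, and they send the initial messages of a transaction only when it is released.

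A transaction by an author in $H$ is withheld, by delaying its initial messages, until it is \emph{released}. A transaction instance of an author in $K$ may be \emph{frozen}, after which none of its messages reaches $H$ until it is released. To release a transaction, the scheduler passes on the message at which it was frozen, if any, and then all messages of its instance within $H$. All of $H$ then delivers it. Every choice of order below is made by a fixed rule.

\paragraph{The schedule}
The execution proceeds in stages $r=1,2,\dots$. At the start of stage $r$, each agent of $H$ has broadcast its vertices up to round $r$, has received no message of a vertex instance of round $r$ or later, and has delivered exactly the released transactions. A stage has three parts.
\begin{enumerate}
\item Give $\delta$ one step. Then go through the finitely many messages in transit at that moment and pass on each of them, with three exceptions: withheld initial messages, messages to $H$ in frozen instances, and messages to $H$ in vertex instances of round $r$ or later. If a message would make an agent of $H$ deliver an unreleased transaction, freeze that instance instead. Its author must be in $K$, and the transaction is now determined.
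\item If $r=7e-1$, carry out step $e$ of the game as described below.
\item Pass on all messages within $H$ in the instances of the round-$r$ vertices of $H_0$. Each agent of $H$ accepts exactly these $N-t$ vertices of round $r$, and broadcasts a vertex of round $r+1$ with them as parents.
\end{enumerate}
This restores the conditions for stage $r+1$.

\paragraph{The ledger}
The ancestors of a vertex of $H_0$ are exactly the earlier vertices of $H_0$. At such a vertex, slots of $H_0$ have weight $1$ and all others have weight $0$, so these are also the limit weights. The vertices of $H_0$ in round $7e$ list exactly the transactions released in steps $1,\dots,e$. Hence all worlds have the same ledger $L$, and block $e$ consists of the transactions released in step $e$.

A vertex of $H_0$ in round $7e+5$ resolves rounds $7,\dots,7e$ in every world, because $0$ and $1$ are more than $\frac14$ away from every point of $W$. No vertex of an earlier round resolves round $7e$. By Lemma \ref{lem:resolve}(a), other accepted vertices yield only prefixes of $L$. So when step $e$ begins, each agent of $H$ has submitted its reactions to $L_0,\dots,L_{e-1}$ and to no other ledger.

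\paragraph{Step $e$}
An unreleased transaction of $p_j$ \emph{waits for} the move $(j,s)$ if its body is $(\Lambda,s)$ with $\Lambda$ a prefix of $L_{e-1}$, and it has been submitted (for $p_j\in H$) or frozen (for $p_j\in K$). Let $h$ be the history so far. For $p_j\in K$, define $\delta'_j(h)$ as the multiset of strings of those waiting transactions of $p_j$ that were frozen since the previous step.

First release every frozen transaction that is not waiting. These enter block $e$ but contribute nothing to $\view(L)$. Then, for each move $(j,s)$ in entry $e$ of the play, release the oldest transaction that waits for it. If there is none, let $p_j$ submit a transaction with the empty ledger and the string $s$, and release it at once.

By induction on $e$, the waiting transactions of agents outside $T$ correspond exactly to the moves in the pool. So the last case arises only for $p_j\in T$, and $\view(L_e)$ is the history after $e$ steps. What $K$ receives before step $e$, and which instances are frozen, is determined by $\delta$, $\sigma$, and $h$, and does not depend on $T$. Thus $\delta'$ is a well-defined strategy for $K$. On histories that cannot arise in this way, let it add nothing.

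\paragraph{Fairness}
If the play is fair, every waiting transaction of an agent outside $T$ is eventually released, since the oldest is released first. Messages of vertex instances of round $r$ are delayed only through stage $r$. Part (1) therefore eventually passes on every message that is sent, and the execution is legal. In it, the agents of $T$ act as correct participants of FAB that submit exactly their released transactions. At most $|K|\le t$ agents deviate from FAB, so Theorem \ref{thm:main} applies. The outcome is $F(L)=\Phi(\view(L))$, which is the outcome of the play. \qed

\end{document}
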